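# When Noisy Uncertainty Comparisons Beat the 1/n Rate for Smooth Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The *uncertainty comparison oracle* of Cui and Sato reports which of two points has class probability closer to $1/2$. They combine it with positivity comparisons to infer the Bayes labels of $n$ points, and then train a classifier on those labels. We determine, up to logarithmic factors, how well one can generalize from the same $n$ points in a smooth model.

The class probability is $\beta$-Hölder on $[0,1]^d$ with $\beta>1$, and it increases at a positive rate in one coordinate. The data density is of order $(\text{distance to the boundary})^{\alpha-1}$ with $\alpha\ge1$. Each pair receives one independent answer, whose advantage over a coin flip is of order $(\text{gap})^\theta$.

In this model, Bayes labels and unlimited positivity comparisons leave a worst-case disagreement of $\Omega(1/n)$ with the Bayes classifier. Uncertainty comparisons alone achieve $O((\log n/n)^{\alpha\beta/\sigma})$, where
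$$\sigma=\alpha-1+\max\Big\{d,\ \frac{d+(1+2\theta)\beta}{2}\Big\}.$$
The exponent tends to $\beta$ as $\alpha$ grows. If it exceeds one, or if $\theta=0$, it is optimal even when labels and both comparison oracles are available. The query count is also optimal up to logarithmic factors at accuracies that Bayes labels alone cannot reach. The algorithm knows the model parameters and uses an exhaustive search.

## 1 Introduction

An active learner has two resources: a pool of unlabeled points and an annotator. New forms of feedback are usually judged by how many questions they save. They can also change how much can be learned from the pool.

This paper studies the second effect for the two oracles of Cui and Sato [4]. The *positivity comparison oracle* says which of two points is more likely to be positive. The *uncertainty comparison oracle* says which is more ambiguous. Earlier methods [9, 14] combine positivity comparisons with explicit labels. Cui and Sato replace those labels by uncertainty comparisons, using a nearly linear number of queries to each oracle, and suggest removing one of the linear costs as future work.

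All three approaches turn the comparisons into labels and pass the labels to a learning algorithm. This step discards information. If a positive and a negative point are equally uncertain, their class probabilities are symmetric about $1/2$. For a smooth class probability, such pairs constrain the boundary even where it passes through a region with no data. We therefore ask:

*"How well can one generalize from $n$ points if the comparisons are not first reduced to labels?"*

We answer this for smooth boundaries that are graphs over $d-1$ coordinates, with two-sided bounds on the density and on the independent comparison noise. These distributional assumptions are stronger than those of [4]. Under them, we make three contributions.

- We give an algorithm that uses only uncertainty comparisons and has disagreement $O((\log n/n)^{\alpha\beta/\sigma})$ with the Bayes classifier. When flip probabilities are bounded away from $1/2$, it makes $o(n)$ queries (Theorem 1).
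- We prove lower bounds on pool size and query count. They determine the minimax exponent with Bayes labels and both oracles for all parameter values (Theorem 2 and Corollary 3).
- We show that Bayes labels and positivity comparisons cannot beat $1/n$ (Theorem 4). For suitable $\alpha$ and $\beta$, the gain from uncertainty comparisons thus exceeds any prescribed power of $n$.

## 2 Boundary estimation with pairwise comparisons

We first fix the model and then describe the algorithm.

### 2.1 Preliminaries

Write $x=(u,v)\in[0,1]^d$, with $u\in U=[0,1]^{d-1}$. For $d=1$, the set $U=\{0\}$ has unit volume. The pool consists of $n$ independent draws from a density $p$, and only pool points may be queried.

Let $\eta(x)=\Pr[Y=+1\mid X=x]$ and $f=\eta-1/2$. The *Bayes label* of $x$ is $h^*(x)=\operatorname{sign}f(x)$. The disagreement and excess risk of a classifier are
$$\operatorname{err}(\hat h)=\Pr[\hat h(X)\ne h^*(X)],\qquad \operatorname{exc}(\hat h)=2\,\mathbb E\big[|f(X)|\mathbf 1\{\hat h(X)\ne h^*(X)\}\big].$$

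Fix $\beta>1$, $\alpha\ge1$, $\theta\ge0$ and $L\ge2$, and put $\ell=\lceil\beta\rceil-1$. The norm $\|\cdot\|_\beta$ is the maximum of the sup norms of all derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $d,\alpha,\beta,\theta,L$.

**Assumption 1 (Smooth boundary).** We have $\|f\|_\beta\le L$, $\partial_vf\ge1/L$, and $f(u,1/4)\le0\le f(u,3/4)$ for every $u$.

The decision boundary is then a graph $v=b(u)$.

**Assumption 2 (Margin).** The unknown density satisfies $L^{-1}|f|^{\alpha-1}\le p\le L|f|^{\alpha-1}$.

These assumptions give $\Pr[|f(X)|\le t]\le2L^2t^\alpha$. They also give mass at least $cr^{d+\alpha-1}$ to each ball of radius $r\le1$ centered in the cube. Hence the margin and measure smoothness assumptions of [4] hold, with exponents $\alpha$ and $1/(d+\alpha-1)$.

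### 2.2 Two noisy comparison oracles

The positivity oracle $O_1$ and the uncertainty oracle $O_2$ return noisy signs of the gaps
$$\Delta_1(x,x')=f(x)-f(x'),\qquad \Delta_2(x,x')=|f(x')|-|f(x)|.$$

**Condition 1 (One answer per pair).** Each oracle has one answer in $\{\pm1\}$ for each pair, and reversing the pair reverses the answer. Given the pool, these answers are independent.

**Condition 2 (Noise exponent).** The mean answer is an unknown function of the pair. Whenever $\Delta_i\ne0$, it satisfies
$$L^{-1}|\Delta_i|^\theta\le\operatorname{sign}(\Delta_i)\,\mathbb E[O_i(x,x')]\le L|\Delta_i|^\theta .$$

For $\theta=0$, this allows pair-dependent flip probabilities bounded away from $1/2$. It includes the independent flips used in the proofs of [4], whose stated conditions specify only average error rates. For $\theta=1$, it includes Bradley–Terry–Luce noise, where near ties are almost coin flips.

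An *instance* consists of $f$, $p$ and two oracles satisfying both assumptions and both conditions.

### 2.3 Proposed learning algorithm

The algorithm finds surfaces of equal uncertainty at distance about $r$ from the boundary and extrapolates from them to the boundary. It then halves $r$.

**Level surfaces.** The uncertainty order does not determine the scale of $f$, so we choose an observable scale. For $|t|\le1/(4L)$, let $v_f(u,t)$ solve $f(u,v)=t$. Define
$$\phi(t)=\frac{v_f(0,t)-v_f(0,-t)}2,\qquad V(u,\tau)=v_f(u,\phi^{-1}(\tau)).$$
The function $\phi$ is odd and $1/L\le\phi'\le L$. Thus $V$ is defined for $|\tau|\le1/(4L^2)$. The graphs of $V(\cdot,\tau)$ and $V(\cdot,-\tau)$ have equal uncertainty, and
$$V(u,0)=b(u),\qquad V(0,\tau)-V(0,-\tau)=2\tau. \tag{1}$$
Let $\mathcal F$ be the class of functions into $[-1/2,1/2]$ that satisfy Assumption 1. For $g\in\mathcal F$, define $V_g$ and $b_g$ in the same way.

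**Interpolation.** At a dyadic scale $r$, set
$$\delta=r^\beta,\qquad \mathcal G_r=(r/\ell)\mathbb Z^{d-1}\cap U,\qquad \tau_l=r(1+l/\ell)\quad(0\le l\le\ell).$$
Given values on $\mathcal G_r\times\{\hat\tau_0,\dots,\hat\tau_\ell\}$, their *interpolant* is the tensor Lagrange interpolant, of degree at most $\ell$ in each variable, over each dyadic cube of side $r$ in $U$. Adjacent cubes share their face nodes, so it is continuous.

**Cells.** The constants $c_1,c_2,A,\zeta,r_0,C_0$ and the integer $K\asymp\log n$ are fixed in Appendix A. A *node* is a pair $k=(u_k,s_k)\in\mathcal G_r\times\{\pm1\}$. There are $m\asymp r^{-(d-1)}$ nodes.

Let $\hat V$ be the current estimate, fix a level $\tau_l$, and put $J=\lfloor c_1r/\delta\rfloor$. For an integer $|i|\le2J$, *cell* $(k,i)$ is
$$\big\{(u,\hat V(u,s_k\tau)):\ u\in U,\ \|u-u_k\|_\infty\le c_1r,\ \ i\delta\le\tau-\tau_l<(i+1)\delta\big\}.$$
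The error of $\hat V$ shifts the true levels of all cells at a node by nearly the same offset. We want to learn these offsets.

**Links.** Two given nodes may have no pair of pool points at nearby levels. We therefore look for partners at all nodes. Set
$$\mu=c_2r^{d+\alpha-2}\delta,\quad \nu=\max\Big\{\frac1J,\frac1{\sqrt{Jm}\,\delta^\theta}\Big\},\quad \rho=\frac1{Jm\nu^2\delta^{2\theta}}\le1,\quad q=\max\{1,\lfloor\nu/2\rfloor\}.$$
To *draw links*, perform the following steps $K$ times independently.

1. Take two batches of unused pool points, with independent $\mathrm{Poisson}(\nu/\mu)$ sizes. A cell is *filled* in a batch if it contains at least $q$ of its points.
2. Consider all nodes $k,k'$ and integers $|i|\le J$, $|a|\le4A+14$. If $(k,i)$ is filled in the first batch and $(k',i+a)$ in the second, create a *link from $k$ to $k'$ with shift $a$*, independently with probability $\rho$.
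3. For each link, query $O_2(x,x')$ for the first $q$ points $x$ of its first cell and the first $q$ points $x'$ of its second cell, in their respective batches.

**Alignment.** This subroutine first estimates most offsets and then corrects each one.

1. Draw links. Let $\Sigma(S,S',a)$ be the sum of answers on links from $S$ to $S'$ with shift $a$. Search for $z\in\{-A,\dots,A\}^m$ with the following property: $\Sigma(S,S',a)<0$ whenever $|S|,|S'|\ge\zeta m$, $|a|\le 2A+5$, and $a+z_{k'}-z_k\le-5$ throughout $S\times S'$.
2. Draw new links. For each integer $|j|\le3A+14$, let $\Sigma_k(j)$ be the sum of answers on links from $k$ to any node $k'$ with shift $j-z_{k'}$. Let $\hat w_k$ be the smallest $j$ with $\Sigma_k(j)>0$.
3. Return the heights $y_{k}=\hat V(u_k,s_k(\tau_l-\hat w_k\delta))$.

> **Algorithm 1: Learning from uncertainty comparisons**
>
> **Require:** a pool of $n$ points and an accuracy $\varepsilon$.
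>
> 1. Query $O_2$ on $\lceil C\log n\rceil$ disjoint pairs. In a fixed finite net of $\mathcal F$, choose $g$ maximizing $\sum O_2(x,x')\operatorname{sign}(|g(x')|-|g(x)|)$.
> 2. Let $\hat V$ interpolate the values $V_g(u,\tau_l)$ at scale $r_0$.
> 3. For $r=r_0/2,r_0/4,\dots$, while $r\ge C_0\varepsilon^{1/\beta}$:
>    - For each $l$, run the alignment at level $\tau_l$ to obtain heights $y^l_k$. Set $\hat\tau_l=(y^l_{(0,+1)}-y^l_{(0,-1)})/2$.
>    - Replace $\hat V$ by the interpolant with value $y^l_{(u,+1)}$ at $(u,\hat\tau_l)$.
>
> **Ensure:** $\hat b=\hat V(\cdot,0)$ and $\hat h(u,v)=\operatorname{sign}(v-\hat b(u))$.

If the pool runs out or a step is undefined, the algorithm returns $\hat b\equiv1/2$.

## 3 Theoretical analysis

The results involve three exponents:
$$\sigma=\alpha-1+\max\Big\{d,\frac{d+(1+2\theta)\beta}2\Big\},\qquad \sigma_0=\alpha\beta+d-1,\qquad \kappa=2\theta+\frac{d-1}\beta .$$
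Throughout, $n$ is larger than a constant.

### 3.1 Analysis of the proposed learning algorithm

**Theorem 1 (Generalization error bound).** *Suppose Assumptions 1–2 and Conditions 1–2 hold, and let $(\log n/n)^{\beta/\sigma}\le\varepsilon\le1$. With probability at least $1-n^{-2\beta}$, Algorithm 1 satisfies $\|\hat b-b\|_\infty\le C\varepsilon$. Moreover,*
$$\mathbb E\operatorname{err}(\hat h)\le C\varepsilon^\alpha,\qquad \mathbb E\operatorname{exc}(\hat h)\le C\varepsilon^{\alpha+1}.$$
*It makes at most $C\varepsilon^{-\kappa}\log^2n$ queries in expectation, all to $O_2$.*

Appendix A contains the proof. For $\theta=0$, the query bound is $O(n^{(d-1)/\sigma}\log^2n)=o(n)$. In this model, both linear query costs of [4] can therefore be removed.

Under our assumptions, the nearest neighbor bound in Theorem 3 of [4] gives excess risk at best of order $n^{-(\alpha+1)/(d+\alpha-1)}$. When $d\ge(1+2\theta)\beta$, Theorem 1 multiplies that exponent by $\beta$.

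### 3.2 Analysis of arbitrary algorithms

For the lower bounds we take $L\ge L_0$, where $L_0$ depends only on $d,\alpha,\beta,\theta$. This ensures that the model contains the instances we construct.

**Theorem 2 (Pool and query lower bound).** *Let $L\ge L_0$. There is $c>0$ with the following property. Consider an algorithm that receives all Bayes labels of the pool and makes at most $Q\le\infty$ queries to $O_1,O_2$ in expectation on every instance. Let $0<\varepsilon\le cn^{-\beta/\sigma_0}$, and suppose that*
$$\varepsilon\le cn^{-\beta/\sigma}\qquad\text{or}\qquad Q\le c\varepsilon^{-\kappa}.$$
*Then some instance has $\mathbb E\operatorname{err}(\hat h)\ge c\varepsilon^\alpha$ and $\mathbb E\operatorname{exc}(\hat h)\ge c\varepsilon^{\alpha+1}$. For $\theta=0$, this remains true if repeated queries receive fresh independent answers.*

The proof is in Appendix B. The worst case ranges over all noise allowed by Condition 2, so a particular parametric noise law may permit a better rate.

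**Corollary 3 (Minimax rate).** *Let $L\ge L_0$ and $\bar\sigma=\min\{\sigma,\sigma_0\}$. With Bayes labels and both oracles, the minimax expected disagreement over all instances lies between*
$$c\,n^{-\alpha\beta/\bar\sigma}\qquad\text{and}\qquad C(\log n/n)^{\alpha\beta/\bar\sigma}.$$
*For excess risk, the numerator $\alpha\beta$ becomes $(\alpha+1)\beta$. If $\sigma\le\sigma_0$, the oracle $O_2$ alone attains the upper bound. Otherwise Bayes labels alone attain it.*

Appendix C gives the proof. The inequality $\sigma\le\sigma_0$ holds whenever $\theta=0$ and whenever $\alpha\beta>\sigma$. Theorem 2 also shows that the query count of Algorithm 1 is optimal up to $O(\log^2n)$ for $\varepsilon\le cn^{-\beta/\sigma_0}$.

### 3.3 Analysis of learning without uncertainty comparisons

**Theorem 4 (The $1/n$ barrier).** *Let $L\ge L_0$, and consider an algorithm that receives all Bayes labels of the pool but cannot query $O_2$.*

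1. *With unlimited access to $O_1$, noisy or noise-free, some instance has $\mathbb E\operatorname{err}(\hat h)\ge c/n$ and $\mathbb E\operatorname{exc}(\hat h)\ge cn^{-(\alpha+1)/\alpha}$.*
2. *Suppose $O_1$ is noise-free and the algorithm also receives one independent random label drawn from $\eta$ at each pool point. Then some instance has $\mathbb E\operatorname{err}(\hat h)\ge cn^{-\alpha\beta/\min\{\alpha\beta,\,\alpha+2\beta\}}$.*

The proof is in Appendix D. Algorithm 1 beats the first bound by a power of $n$ when $\alpha\beta>\sigma$, that is, when
$$\alpha(\beta-1)>\max\Big\{d,\frac{d+(1+2\theta)\beta}{2}\Big\}-1.$$
For every $d$, $\theta$ and $\beta>1$, this holds once $\alpha$ is large enough. Table 1 gives an example.

**Table 1.** Worst-case rates for $d=2$, $\beta=4$, $\alpha=3$, up to logarithmic factors.

| Feedback | Disagreement | Excess risk |
|---|---|---|
| Bayes labels | $n^{-12/13}$ | $n^{-16/13}$ |
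| Bayes labels and $O_1$ | at least $n^{-1}$ | at least $n^{-4/3}$ |
| $O_2$ alone, $\theta=1$ | $n^{-4/3}$ | $n^{-16/9}$ |
| $O_2$ alone, $\theta=0$ | $n^{-12/5}$ | $n^{-16/5}$ |

## 4 Related work

**Classification with comparisons.** The closest work is [4], which supplies the two oracles. Kane et al. [9], Xu et al. [14] and Hopkins et al. [6] combine labels with positivity comparisons. This allows them to compare uncertainties within a class, but not across classes. Theorem 4 shows that the distinction changes the attainable rate. Gap-dependent comparison noise appears in [6, 7].

**Nonparametric classification.** Smooth graph boundaries and their estimation from labeled random points are treated by Korostelev and Tsybakov [10]. Castro and Nowak [3] combine local searches with polynomial interpolation, an idea we also use. Their query complexity has the same form as $\varepsilon^{-\kappa}$, but their learner may request labels at arbitrary locations. Locatelli et al. [11] study adaptivity and allow little mass near the boundary. With random labels drawn from $\eta$, Audibert and Tsybakov [2] obtain excess risk below $1/n$. Such labels carry numerical information about $\eta$, which is why Theorem 4 treats them separately.

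**Ordinal estimation.** Xu et al. [13] prove minimax rates for regression from labels and rankings at smoothness at most one. Ellenberg and Jain [5] count near ties to limit the precision of ordinal embeddings, and our lower bound also counts near ties. The pattern of coarse recovery followed by local correction is borrowed from community detection [1].

## 5 Conclusion

For smooth graph boundaries under two-sided density and noise conditions, uncertainty comparisons can be polynomially more informative than the Bayes labels they were introduced to recover. We determined the minimax exponent, and the query exponent at accuracies beyond the reach of those labels. Removing the logarithmic gaps, adapting to unknown parameters, and replacing the exhaustive search by an efficient procedure remain open here.

## Broader Impact

This work is theoretical. It suggests keeping raw comparisons when data points are scarce. We have not tested whether human annotators satisfy the noise conditions.

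## Appendix A. Proof of Theorem 1

We choose the constants in the order $C_1$, $(A,c_1,c_2)$, $\zeta$, $r_0$, $K/\log n$, $C_0$. Every requirement that $r$ be small is met by the choice of $r_0$. Note that $\delta/r\to0$ as $r\to0$, since $\beta>1$.

Differentiating $f(u,v_f(u,t))=t$ expresses each derivative of $v_f$ of order $1,\dots,\ell$ as a polynomial in $1/\partial_vf$ and derivatives of $f$ of order at most $\ell$. These are evaluated along a Lipschitz map, so $\|v_f\|_\beta\le C$. The same reasoning applies to $\phi^{-1}$. By the chain rule,
$$\|V\|_\beta\le C,\qquad L^{-2}\le\partial_\tau V\le L^2. \tag{2}$$

Near the boundary, put $T=\phi\circ f$. Then $V(u,T(u,v))=v$ and $|T|=\phi(|f|)$. Hence $\Delta_2(x,x')$ and $|T(x')|-|T(x)|$ have the same sign and agree within a factor $L$.

Call $\hat V$ *$r$-accurate* if, on $U\times[-3r,3r]$, the function $\hat V-V$ is bounded by $C_1r^\beta$ and is $C_1r^{\beta-1}$-Lipschitz.

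**Lemma 5 (Interpolation).** *There is $C_1$ such that the following holds for small $r$. If $|\hat\tau_l-\tau_l|\le r/(4\ell)$ and every prescribed value is within $32L^4r^\beta$ of $V(u,\hat\tau_l)$, then the interpolant is $r$-accurate.*

*Proof.* Consider the product of a dyadic cube of side $r$ with $[-3r,3r]$. Let $P$ be the degree-$\ell$ Taylor polynomial of $V$ at a point of this set. By (2), $|V-P|\le Cr^\beta$ and $|\nabla(V-P)|\le Cr^{\beta-1}$ there.

Interpolation reproduces $P$, so $\hat V-P$ interpolates values of size at most $Cr^\beta$. The nodes are at least $r/(2\ell)$ apart in each coordinate. The Lagrange basis functions are therefore bounded by $C$, and their gradients by $C/r$. This proves both bounds on each piece. Continuity gives the global Lipschitz bound. ∎

**Lemma 6 (Initialization).** *For fixed small $r_0$, the net and the constant in step 1 can be chosen so that step 2 produces an $r_0$-accurate estimate with probability at least $1-n^{-2\beta-1}$.*

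*Proof.* Put $\delta_0=r_0^\beta$. Call $g$ *bad* if $|V_g-V|>\delta_0$ somewhere on $U\times[0,2r_0]$. By Lemma 5, it suffices to avoid bad functions.

We claim that for a bad $g$ there is a pair whose uncertainty gaps under $f$ and $g$ have opposite signs and magnitudes at least $\xi=\delta_0/(2L^3)$. The claim is symmetric in $f$ and $g$, so suppose $V_g(u,\tau)>V(u,\tau)+\delta_0$. Let $t_f,t_g\ge0$ be the values of $f,g$ on their own level-$\tau$ surfaces. At $x'=(u,V_g(u,\tau))$,
$$|g(x')|=t_g,\qquad |f(x')|\ge t_f+\delta_0/L.$$
By (1), some sign $s$ satisfies $sV(0,s\tau)\ge sV_g(0,s\tau)$. At $x=(0,V(0,s\tau)+s\delta_0/(2L^2))$,
$$|g(x)|\ge t_g+\xi,\qquad |f(x)|\le t_f+\delta_0/(2L).$$
This proves the claim.

Define $\Phi(g)=\mathbb E[O_2(X,X')\operatorname{sign}(|g(X')|-|g(X)|)]$. Each pair contributes a nonnegative amount to $\Phi(f)-\Phi(g)$. For bad $g$, the opposite gaps persist with magnitudes at least $\xi/2$ on balls of radius $c\xi$ around $x$ and $x'$. These balls have mass at least $c\xi^{d+\alpha-1}$. Condition 2 thus gives $\Phi(f)-\Phi(g)\ge c_3$, with $c_3>0$ uniform over instances.

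If instead $\|g-f\|_\infty\le\xi'$, then
$$\Phi(f)-\Phi(g)\le2\Pr[|\Delta_2|\le2\xi']\le C\xi',$$
because $f(X)$ has a bounded density. Take a finite $\xi'$-net with $C\xi'\le c_3/2$, which exists by Arzelà–Ascoli. By Hoeffding's inequality, $C\log n$ pairs estimate every score on the net within $c_3/5$ with the required probability. The maximizer is then not bad. ∎

**Lemma 7 (Cells).** *There are constants $c_1,c_2$ and an integer $A$ with the following property. If $r$ is small and $\hat V$ is $2r$-accurate, the cells at level $\tau_l$ are disjoint and have masses in $[\mu,C\mu]$. There are integers $|w_k|\le A$ such that every $x$ in cell $(k,i)$ has label $s_k$ and satisfies*
$$\big|\,|T(x)|-\tau_l-(i+w_k)\delta\,\big|\le2\delta. \tag{3}$$

*Proof.* Take $c_1\le1/(4\ell)$, and take $r$ small enough that $J\ge4A+14$. The parameters $\tau$ of all cells then satisfy $|\tau-\tau_l|\le3c_1r$ and lie in $[r/2,3r]$.

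Put $W=\hat V-V$. For $x=(u,\hat V(u,s_k\tau))$, the mean value theorem gives
$$T(x)-s_k\tau=\frac{W(u,s_k\tau)}{\partial_\tau V(u,\tau')}\qquad\text{for some }|\tau'|\le4r.$$
The right side is $O(\delta)$. Hence $x$ has label $s_k$ and $|f(x)|\asymp r$.

Let $e_k=s_kW(u_k,s_k\tau_l)/\partial_\tau V(u_k,0)$. The bounds on $W$ and (2) yield
$$\big|\,|T(x)|-\tau-e_k\big|\le C\big(c_1+r^{\min\{1,\beta-1\}}\big)\delta.$$
For small $c_1$ and $r$, this is at most $\delta/2$. Let $w_k$ be an integer nearest to $e_k/\delta$. Then (3) holds, and $|w_k|\le A:=\lceil2^\beta C_1L^2\rceil$.

Finally, $\hat V(u,\cdot)$ has slope in $[L^{-2}/2,2L^2]$ on $[-3r,3r]$ for small $r$. The cells are therefore disjoint, with volumes of order $r^{d-1}\delta$. Assumption 2 gives the mass bounds for a suitable $c_2$. ∎

We use Janson's inequality [8, Theorem 2.14] in the following form. Let $N=\sum_eI_e$, where each $I_e$ is a product of members of a finite family of independent Bernoulli variables. Let $\bar\Delta$ be the sum of $\mathbb E[I_eI_{e'}]$ over ordered pairs that share a variable, including $e=e'$. Then
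$$\Pr[N\le\mathbb EN/2]\le\exp\big(-(\mathbb EN)^2/(8\bar\Delta)\big).$$

**Lemma 8 (Alignment).** *In the setting of Lemma 7, suppose the supply of fresh points is unlimited. For suitable $\zeta$ and $K\asymp\log n$, with probability at least $1-Cme^{-cK}$ there is an integer $|e|\le2A$ such that*
$$|\hat w_k-w_k-e|\le14\quad\text{for every node }k.$$
*The expected number of queries is at most $CKm\delta^{-2\theta}$.*

*Proof.* Put $\pi=\min\{1,\nu\}$ and $M=Jm\pi^2\rho$. Cell counts are independent Poisson variables with means in $[\nu,C\nu]$. Thus cells are filled independently, each with probability $\asymp\pi$.

We have $J\nu\ge1$ and $q\pi\asymp\nu$. If $\nu\le1$, then $M=\delta^{-2\theta}$. If $\nu>1$, then $\rho=1$ and $M=Jm$. In both cases,
$$J\pi\ge1,\qquad M\ge1,\qquad Mq^2\asymp\delta^{-2\theta}. \tag{4}$$
The expected number of links is at most $CKmM$, which proves the query bound.

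For a link from $k$ to $k'$ with shift $a$, write $\Gamma=a+w_{k'}-w_k$. By (3), each of its pairs has $|T(x')|-|T(x)|$ within $4\delta$ of $\Gamma\delta$. Hence
$$|\mathbb EO_2(x,x')|\le C\delta^\theta,\qquad \operatorname{sign}(\Gamma)\,\mathbb EO_2(x,x')\ge c\delta^\theta\ \text{ if }|\Gamma|\ge5. \tag{5}$$
Different links use different pairs. Given the points and links, all answers are independent.

*First step.* Fix a shift $a$ and sets $S,S'$ of size at least $\zeta m$. The number $N$ of corresponding links has $\mathbb EN\ge c\zeta^2KmM$.

Each potential link is a product of two filling indicators and one coin. It shares a variable with at most $2m$ others of the same shift. Given that it is present, each of these is present with probability at most $C\pi\rho$. Thus $\bar\Delta\le(1+Cm\pi\rho)\,\mathbb EN$, and (4) gives
$$\frac{(\mathbb EN)^2}{\bar\Delta}\ge c\zeta^2Km\min\{M,J\pi\}\ge c\zeta^2Km.$$
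By Janson's inequality, $N\ge\mathbb EN/2$ except with probability $e^{-c\zeta^2Km}$.

Suppose that $\Gamma\ge5$ throughout $S\times S'$, or that $\Gamma\le-5$ throughout. Given $N\ge\mathbb EN/2$, Hoeffding's inequality and (5) show that $\Sigma(S,S',a)$ fails to have the sign of $\Gamma$ with probability at most
$$e^{-cNq^2\delta^{2\theta}}\le e^{-c\zeta^2Km}.$$
There are at most $C4^m$ triples $(S,S',a)$. For fixed $\zeta$ and large $K$, all these signs are therefore correct except with probability $e^{-cK}$.

On this event, $z=w$ passes the search. Let $z$ be any vector that passes it. Partition the nodes by the value of $(z_k,w_k)$, and call a class *large* if it has at least $\zeta m$ members.

Suppose $z-w$ is larger by at least $10$ on a large class $S$ than on a large class $S'$. Choose $a$ so that $\Gamma=5$ on $S\times S'$. Then $|a|\le2A+5$ and $\Sigma(S,S',a)>0$. But $a+z_{k'}-z_k\le-5$ on $S\times S'$, which contradicts the choice of $z$.

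The classes that are not large contain at most $\zeta'm$ nodes, where $\zeta'=(2A+1)^2\zeta$. Take $\zeta'<1/2$, and let $e$ be the value of $z-w$ on one large class. Then
$$|z_k-w_k-e|\le9$$
for all but at most $\zeta'm$ nodes, which we call *exceptional*.

*Second step.* Condition on the first step. Fix $k$ and $j$ with $|j-w_k-e|\ge14$. On each link counted by $\Sigma_k(j)$ whose second node is not exceptional, $\Gamma$ has the sign of $j-w_k-e$ and magnitude at least $5$.

Let $F$ count the filled first-batch cells $(k,i)$ with $|i|\le J$, over all $K$ repetitions. By Chernoff's bound, $F\ge cKJ\pi$ except with probability $e^{-cK}$. Condition on these cells and put $H=Fm\pi\rho\ge cKM$.

The potential links counted by $\Sigma_k(j)$ have distinct second cells and distinct coins. They are now independent, each present with probability $\asymp\pi\rho$. Except with probability $3e^{-c\zeta'K}$, between $cH$ and $CH$ links end at nonexceptional nodes, and at most $C\zeta'H$ end at exceptional nodes.

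By (5), the conditional mean of $\operatorname{sign}(j-w_k-e)\,\Sigma_k(j)$ is at least
$$(c-C\zeta')Hq^2\delta^\theta .$$
These constants do not depend on $\zeta$, so we fix $\zeta$ with $C\zeta'\le c/2$. The sum has at most $CHq^2$ terms. By Hoeffding's inequality and (4), it fails to have the correct sign with probability at most $e^{-cHq^2\delta^{2\theta}}\le e^{-cK}$.

Take a union bound over $k$ and $j$. Then $\Sigma_k(j)<0$ for $j\le w_k+e-14$, and $\Sigma_k(w_k+e+14)>0$. The latter index is within the searched range, so the claimed bound on $\hat w_k$ follows. ∎

**Completion of the proof.** For now, extend the pool to an infinite independent sequence. Each alignment uses fresh points, so Lemma 8 applies conditionally on the past.

Suppose $\hat V$ is $2r$-accurate and the alignment at $\tau_l$ succeeds. Put $\tau^*=\tau_l-e\delta$. The point $(u_k,y^l_k)$ lies in cell $(k,-\hat w_k)$. By (3), its value of $|T|$ is within $16\delta$ of $\tau^*$. By (2),
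$$|y_k^l-V(u_k,s_k\tau^*)|\le16L^2\delta.$$
Identity (1) now gives $|\hat\tau_l-\tau^*|\le16L^2\delta$. For small $r$, it follows that
$$|y^l_{(u,+1)}-V(u,\hat\tau_l)|\le32L^4\delta,\qquad |\hat\tau_l-\tau_l|\le(2A+16L^2)\delta\le\frac r{4\ell}.$$
The constant $32L^4$ does not depend on $C_1$. By Lemma 5, the new estimate is $r$-accurate.

Lemma 6 starts this induction. The last scale is less than $2C_0\varepsilon^{1/\beta}$, so (1) gives $\|\hat b-b\|_\infty\le C\varepsilon$.

We next count the points used. Since $J\asymp r^{1-\beta}$ and $m\asymp r^{1-d}$, a batch has mean size
$$\frac\nu\mu\asymp\max\big\{r^{-(d+\alpha-1)},\ r^{-(\alpha-1+(d+(1+2\theta)\beta)/2)}\big\}=r^{-\sigma}.$$
The total size of all scheduled batches is Poisson with mean at most $CK(C_0\varepsilon^{1/\beta})^{-\sigma}$. This is at most $n/4$ for large $C_0$. Including initialization, the actual pool therefore suffices except with probability $e^{-cn}$.

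There are $O(\log n)$ alignments, each with $m\le Cn$. Taking $K$ to be a large multiple of $\log n$ makes the total failure probability at most $n^{-2\beta}$.

Summing the query bound of Lemma 8 over scales gives $C\varepsilon^{-\kappa}\log^2n$. Queries made after a failure add at most $n^2n^{-2\beta}\le1$ in expectation.

On success, the misclassified region has volume at most $C\varepsilon$, and $|f|\le C\varepsilon$ on it. Assumption 2 gives both risk bounds. Failure adds at most $n^{-2\beta}$, which is at most $\varepsilon^{\alpha+1}$ because $\sigma\ge\alpha\ge1$. ∎

## Appendix B. Proof of Theorem 2

We use Assouad's hypercube method [12]. The density and the noise must change with the boundary, and we confine both changes to thin sets.

**Perturbed distributions.** Let $\delta\le1/8$, and let $B:[0,1]^d\to[0,1]$ satisfy $\|\delta B\|_\beta\le1/2$. Define
$$f_B(u,v)=\tfrac12\big(v-\tfrac12-\delta B(u,v)\big),\qquad Z=\{|v-\tfrac12|\le2\delta\}.$$
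Assumption 1 holds for $L\ge4$.

Let $p_0=\alpha4^{\alpha-1}|f_0|^{\alpha-1}$, which is a probability density. Outside $Z$, put $p_B=p_0$. Inside $Z$, put $p_B=\gamma_B(u)|f_B|^{\alpha-1}$, where $\gamma_B(u)$ gives the vertical section of $Z$ at $u$ the same mass as under $p_0$.

Outside $Z$ we have $f_B/f_0\in[1/2,3/2]$. On each section of $Z$, we have $|f_B|\le3\delta/2$, and $|f_B|\ge\delta/2$ on its lowest quarter. Thus $\gamma_B$ is bounded above and below by positive constants depending only on $\alpha$. Assumption 2 holds for large $L_0$.

**The hypercube.** Set $r=1/\lceil\varepsilon^{-1/\beta}\rceil$ and $\delta=c_0r^\beta$. Tile the slab $|v-1/2|\le r/2$ by $m=r^{1-d}$ cubes $E_j$ with centers $x_j=(u_j,1/2)$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. For $\omega\in\{0,1\}^m$, use
$$B_\omega(x)=\sum_j\omega_j\chi\big((x-x_j)/r\big).$$
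The supports are disjoint. For a small constant $c_0$, we therefore have $\|\delta B_\omega\|_\beta\le1/2$ and $\delta\le r/8$.

**The oracles.** Let $\Delta_i^\omega$ be the gaps under $f_{B_\omega}$, so that $|\Delta_i^\omega-\Delta_i^0|\le\delta$. Call a query to $O_i$ *near* if $|\Delta_i^0|\le2\delta$.

Put $\psi(t)=\frac12\operatorname{sign}(t)|t|^\theta$. Give a near query the mean $\psi(\Delta_i^\omega)$, and every other query the mean $\psi(\Delta_i^0)$. For queries that are not near, $\Delta_i^\omega/\Delta_i^0\in[1/2,3/2]$. Hence Condition 2 holds for $L\ge2^{\theta+1}$.

**Neighboring instances.** Let $\omega,\omega'$ differ only at $j$. Let $\mathrm{TV}_{\omega,j}$ be the total variation distance between the two laws of the algorithm's observations.

The densities and Bayes labels agree outside $Z\cap E_j$. Under both instances this set has the same mass, which is at most $Cr^{d-1}\delta^\alpha\le Cr^{\sigma_0}$. Since $\varepsilon\le cn^{-\beta/\sigma_0}$, the pool avoids it with probability at least $9/10$. Given this event, the labeled pool has the same law under both instances.

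The answer distributions differ only for near queries with an endpoint in $E_j$. Let $N_j$ count the distinct such queries that the algorithm makes. Their means lie in $[-1/2,1/2]$ and differ by at most $C\delta^\theta$. Each thus contributes at most $C\delta^{2\theta}$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality, applied conditionally on the event above, give
$$\mathrm{TV}_{\omega,j}\le\tfrac1{10}+C\sqrt{\delta^{2\theta}\,\mathbb E_\omega N_j}. \tag{6}$$

We claim that the average of $\mathrm{TV}_{\omega,j}$ over $\omega$ and $j$ is at most $1/2$ when the constant $c$ in the theorem is small. There are three cases.

1. Suppose $\varepsilon\le cn^{-\beta/\sigma}$ and $\sigma=d+\alpha-1$. The cube $E_j$ has mass at most $Cr^\sigma$. The pool avoids it with probability at least $9/10$, and on that event the observations have the same law.

2. Suppose $\varepsilon\le cn^{-\beta/\sigma}$ and the other term attains the maximum in $\sigma$. The near partners of a point in $E_j$ lie in at most two slabs of width $8\delta$, within distance $Cr$ of the boundary. These have mass at most $Cr^{\alpha-1}\delta$. Counting all such pairs in the pool gives
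$$\delta^{2\theta}\,\mathbb E_\omega N_j\le Cn^2r^{d+2\alpha-2}\delta^{1+2\theta}\le C(nr^\sigma)^2.$$
This is small, so (6) applies.

3. Suppose $Q\le c\varepsilon^{-\kappa}$. Each query has two endpoints, so $\sum_j\mathbb E_\omega N_j\le2Q$. The average of $\delta^{2\theta}\mathbb E_\omega N_j$ is thus at most $CQ\varepsilon^\kappa$. Apply (6) and Jensen's inequality.

If repeated queries receive fresh answers, cases 1 and 3 still apply, with $N_j$ counted with multiplicity. For $\theta=0$, the count in case 2 shows that, with probability at least $9/10$, the pool has no near pair with an endpoint in $E_j$. The claim therefore holds in that setting too.

**From testing to risk.** The two error probabilities of any test between $\omega$ and $\omega'$ sum to at least $1-\mathrm{TV}_{\omega,j}$. Hence every estimator of $\omega$ has expected Hamming error at least $m/4$ for some $\omega$.

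Consider the boxes
$$G_j=\{\|u-u_j\|_\infty\le r/4,\ \ \delta/3\le v-\tfrac12\le2\delta/3\}.$$
On $G_j$, the Bayes label is $+1$ if $\omega_j=0$ and $-1$ otherwise. There we also have $|f_{B_\omega}|\ge\delta/6$ and $p_{B_\omega}\ge c\delta^{\alpha-1}$.

Estimate $\omega_j$ from the label that $\hat h$ assigns to most of the volume of $G_j$. Each wrong bit contributes at least $c\delta^\alpha/m$ to the disagreement and $c\delta^{\alpha+1}/m$ to the excess risk. Since $\delta\asymp\varepsilon$, the theorem follows. ∎

## Appendix C. Proof of Corollary 3

The lower bound is Theorem 2 with $\varepsilon=cn^{-\beta/\bar\sigma}$. Theorem 1 gives the upper bound with $\sigma$. It remains to obtain $\sigma_0$ from Bayes labels, by an argument of the classical kind found in [10].

Choose any $g\in\mathcal F$ consistent with the labels, and let $r=C(\log n/n)^{1/\sigma_0}$. Put $D=\|b_g-b\|_\infty$. By (2), $\|b_g-b\|_\beta\le C$. Taylor's theorem and the equivalence of norms on polynomials over a cube of side $r$ show that $b_g-b$ is $C(D/r+r^{\beta-1})$-Lipschitz.

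Fix a partition of $U$ into cubes whose side is a sufficiently small multiple of $r$. If $D\ge4r^\beta$, then on one cube $b_g-b$ has constant sign and magnitude at least $2r^\beta$. Over that cube, $g$ mislabels all of one of the layers
$$0<\pm(v-b(u))<r^\beta.$$

There are $O(r^{1-d})$ such layers, each of mass at least $cr^{\sigma_0}$. With probability at least $1-n^{-2\beta}$, all of them contain a pool point. Consistency then forces $D<4r^\beta$. The risk bounds follow as at the end of Appendix A. ∎

## Appendix D. Proof of Theorem 4

We compare $B=0$ with one perturbation from the construction in Appendix B. The two densities and Bayes labelings agree outside $Z$, which has mass at most $C\delta^\alpha$ under both.

For part 1, take $B\equiv1$ and $\delta=cn^{-1/\alpha}$. All positivity gaps are unchanged. Giving $O_i$ the mean $\psi(\Delta_i)$, or making $O_1$ noise-free, therefore produces the same positivity oracle in both instances. The pool avoids $Z$ with probability at least $9/10$, so the total variation distance between the observations is at most $1/10$.

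For part 2, take
$$r=cn^{-1/\min\{\alpha\beta,\,\alpha+2\beta\}},\qquad \delta=c_0r^\beta,\qquad B(u,v)=\chi\big(0,(v-\tfrac12)/r\big).$$
Both $f_0$ and $f_B$ are strictly increasing functions of $v$ alone, so their positivity orders agree. The pool again avoids $Z$ with probability at least $9/10$.

The class probabilities differ by at most $\delta$, and only on a slab of mass $O(r^\alpha)$ where both are close to $1/2$. Given that the pool avoids $Z$, the random labels thus contribute divergence at most $Cnr^\alpha\delta^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $c$.

In either part, the two Bayes labelings are opposite on $U\times[\frac12+\delta/3,\frac12+2\delta/3]$. On this set, $|f|\ge\delta/6$ and $p\ge c\delta^{\alpha-1}$ under both instances. The majority test from Appendix B errs with probability at least $1/4$ under one of them. That instance has expected disagreement at least $c\delta^\alpha$ and expected excess risk at least $c\delta^{\alpha+1}$. Substituting the two choices of $\delta$ completes the proof. ∎
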